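# The Exponential Cost of Accurate Hypergradients from Approximate Lower-Level Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the guarantees of constrained bilevel reinforcement learning with approximate lower-level responses can be extended to the exact bilevel problem. Saxena and Aggarwal (2026) train the lower level on randomized binary encodings of the reward and constraint values, and find a stationary point of the resulting objective with polynomially many samples. We show that the gradient of this objective can remain far from the exact hypergradient, whichever lower-level algorithm is used. On instances that satisfy their assumptions and have an analytic, $O(\Lambda)$-Lipschitz solution map, mean-square gradient error $\epsilon$ requires $\exp(\Omega(\Lambda^2/\epsilon))$ encodings per run. Randomizing the training length attains this exponent up to a constant factor. Uniform accuracy is unattainable at any cost: with one constraint and a unique Lipschitz solution, every differentiable solver creates spurious local minima on one of four fixed instances. For encoded solvers, these minima trap the upper-level method where the exact hypergradient is bounded away from zero.

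## 1 Introduction

In constrained bilevel reinforcement learning (RL), an upper-level variable $v$ specifies the reward and constraint of a constrained Markov decision process (CMDP). The choice of $v$ is judged by a loss $F(v)$ evaluated at the optimal policy. Reward design, constraint inference, and safe alignment all have this form. The hypergradient $\nabla F$ is hard to obtain because the optimal policy can depend irregularly on $v$.

Saxena and Aggarwal (2026), abbreviated SA below, replace $F$ by the expected loss $\Phi$ of the policy that a stochastic algorithm returns. Their algorithm sees each reward and constraint value through a random bit. As a result, $\Phi$ is smooth and has an unbiased score-function gradient. They reach $\mathbb E\|\nabla\Phi\|^2\le\epsilon_o$ with $\widetilde O(\delta^{-6}\epsilon_o^{-2})$ samples, where $\delta$ is the lower-level accuracy.

This guarantee concerns an objective defined by the algorithm. It is natural to hope that a better lower-level algorithm would turn it into a guarantee for $F$, at least when $F$ is smooth. We determine how far this can be done. Our lower bounds cover every algorithm that uses the encoding, even one that knows the dynamics and has unlimited computation.

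We make three contributions.

- **Exponential lower bound.** For every algorithm using $Q$ encodings, there is an instance on which the gradient error is $\Omega(1/\sqrt{\log Q})$ over a constant fraction of the domain. When the solution map has Lipschitz constant of order $\Lambda$, mean-square error $\epsilon$ requires $\exp(\Omega(\Lambda^2/\epsilon))$ encodings. The constant that the formulation was designed to avoid thus returns in the exponent.

- **Matching upper bound.** Drawing the training length from a geometric progression gives mean-square error $O(\Lambda^2/\log Q)$ for large $Q$, whenever the lower-level solution can be estimated at the root-$n$ rate. On our hard class, the optimal budget is $\Lambda^4\exp(\Theta(\Lambda^2/\epsilon))$.

- **No end-to-end guarantee for the exact objective.** We construct four instances with a common analytic upper loss. For every encoded lower-level algorithm, the upper-level method of SA stays near its initialization on one of them and returns a point with $\mathbb E|F'|^2\ge 1/2-O(\epsilon_o^2)$.

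## 2 Related Work

### 2.1 Derivatives of Lower-Level Algorithms

Ochs et al. (2016) replace a nonsmooth lower-level problem by finitely many steps of an algorithm, and Berthet et al. (2020) smooth a solver by perturbing its input. Derivatives of stochastic gradient iterates converge for smooth strongly convex problems (Iutzeler et al., 2024). For nonsmooth contractions, they approach a conservative derivative (Bolte et al., 2022; Grazzi et al., 2024), which can contain vectors other than the true gradient. These works analyze particular algorithms. To our knowledge, the optimal gradient error over all algorithms with a given sampling budget has not been determined before.

### 2.2 Spurious Stationary Points

Bolte et al. (2021, 2025) describe failures of implicit differentiation and of differentiable programming. Chen et al. (2024) prove hardness for lower levels that are merely convex. The closest result to our Theorem 3 is due to Yang et al. (2026). They show that a specific penalty iteration can converge to a nonstationary point of a smooth hyperobjective, and they repair it by perturbing the upper-level variable. Theorem 3 concerns differentiation of a solver, and holds for all differentiable solvers. In particular, smoothing the lower-level data is no substitute for their repair.

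Both lower bounds build on the familiar fact that directional derivatives of a Lipschitz function need not be additive (Clarke, 1983). Theorem 1 applies this at many scales through a Whitney decomposition (Stein, 1970). Theorem 2 is a quantitative form of the averaging argument of Banach and Saks (1930).

## 3 Problem Formulation

### 3.1 Exact and Induced Objectives

The variable $v$ determines the reward $r$ and constraint $c$ of a discounted CMDP with fixed dynamics. Let $J_r,J_c$ be the returns of a parameterized policy $\pi_\theta$, and let
$$\mathcal S(v):=\arg\max_\theta\{J_r(\theta,v):J_c(\theta,v)\ge0\},$$
with optimal value $J^\star(v)$. Throughout, the upper loss $G(v,\cdot)$ is constant on $\mathcal S(v)$. We call this constant the *exact objective* $F(v)$. An algorithm returning a random $\theta$ defines the *induced objective* $\Phi(v):=\mathbb E_v[G(v,\theta)]$. For scalar $v$, its mean-square gradient error is
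$$\mathcal E:=\frac1{2\pi}\int_0^{2\pi}\big(\Phi'(v)-F'(v)\big)^2\,dv.$$

The *SA assumptions* are their Assumptions 1–7:

1. The signals and their first two $v$-derivatives are bounded.
2. Slater's condition holds uniformly in $v$.
3. $G$, $\nabla_vG$, and $\nabla_\theta G$ are bounded, $\nabla_vG$ is Lipschitz in $v$, and the gradient oracles are unbiased with bounded variance.
4. The action set is finite, the dynamics have densities and are weakly continuous, and the signals are continuous in the state.
5. Policies have full support, uniformly so at initialization, and a bounded Lipschitz score.
6. The Fisher matrix is uniformly positive definite.
7. The compatible-function approximation error is bounded.

Our instances provide exact gradients of $G$.

### 3.2 Encoded Solvers

An *encoding* of a signal value $a\in[-A,A]$ is a fresh sign $B$ with $\mathbb P(B=b)=\frac12+\frac{ba}{4A}$. An *encoded solver* is a randomized procedure that requests encodings of $r$ and $c$ at adaptively chosen state–action pairs, and then returns $\theta$. It may know the dynamics, the policy class, and the class of instances. It is not given $v$ or $G$.

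Let $N$ be the number of encodings requested. The solver has *budget* $Q\ge1$ if $\mathbb EN\le Q$ on every CMDP in the class. The lower-level algorithm of SA is an encoded solver with $\mathbb EN^2\le Q^2$ for some $Q=\widetilde O(\delta^{-2})$.

A solver is *$\delta$-accurate* if $\mathbb E[J^\star-J_r]\le\delta$ and $\mathbb E[-J_c]\le\delta$ throughout the class. Accuracy is measured within the policy class, so no approximation floor appears.

We write $C$ for positive absolute constants that may change between occurrences.

## 4 Proposed Constructions

Fix any smooth $F:\mathbb R\to\mathbb R$ with $|F|,|F'|,|F''|,|F'''|\le1$. It will be the exact objective of every hard instance. States are drawn independently and uniformly from $[0,1]$, and affect neither policies nor signals.

### 4.1 A Regular Lower Level

We use the trigonometric policy class from the appendix of SA. Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, let $\Lambda$ be a positive integer, and put $\kappa=\Lambda^{-2}$. For $i=1,2$ there are four actions, whose probabilities and respective rewards are
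$$\tfrac18\pm\tfrac1{16}\sin\theta_i,\quad \tfrac18\pm\tfrac1{16}\cos\theta_i
\qquad\text{and}\qquad
\pm\kappa\sin p_i,\quad\pm\kappa\cos p_i .$$
Here $p\in\mathbb T^2$. We take $c\equiv1$, encoding bound $A=1$, and discount factor $7/8$. Then
$$J_r=\kappa\cos(\theta_1-p_1)+\kappa\cos(\theta_2-p_2),\tag{1}$$
so $\theta=p$ is the unique maximizer modulo $2\pi$.

Let $u_1=(1,0)$, $u_2=(0,1)$, and $u_3=u_1+u_2$. The class $\mathcal C_\Lambda$ consists of the instances
$$p(v)=p^0+\omega vu_i,\qquad G(v,\theta)=F(v)+g(\theta)-g(p(v)),$$
where $p^0\in\mathbb T^2$, $i\in\{1,2,3\}$, and one of the following holds.

- **Type I:** $\omega=1$, and $g$ is one of $\pm\sin\theta_1,\pm\cos\theta_1$.
- **Type II:** $\omega=\Lambda$, and $g\in C^\infty(\mathbb T^2)$ satisfies $|g|+\|\nabla g\|\le1$ and vanishes near the closed line $p^0+\mathbb Ru_i$.

Appendix B.1 checks the SA assumptions with absolute constants.

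### 4.2 A Degenerate Constraint

The second construction has nine arms: an arm $0$, and arms $(j,b)$ with $j\in\mathbb Z_4$ and $b\in\{\pm1\}$. Let $\sigma_i=(-1)^i$, and let $w_{ij}\in\{0,1,2\}$ be the distance on the 4-cycle. Define the following vectors.

| | $r$ | $c^0$ | $d_i$ | $g$ |
|---|---|---|---|---|
| arm $0$ | $0$ | $0$ | $\sigma_i$ | $0$ |
| arm $(j,b)$ | $2b-1$ | $-b$ | $\sigma_i(1-bw_{ij})$ | $\sigma_jb$ |

Since $\sum_i\sigma_i=0$ and $\sum_i\sigma_iw_{ij}=\sigma_j(2-1-1)=0$, we have
$$\textstyle\sum_{i\in\mathbb Z_4}d_i=0.\tag{2}$$

For $q\in\mathbb R^4$ with $\|q\|_1<1/3$, problem $\mathcal M(q)$ maximizes $\langle r,\mu\rangle$ over distributions $\mu$ on the arms, subject to $\langle c^0+\sum_iq_id_i,\mu\rangle\ge0$. Appendix D.1 realizes it under the SA assumptions, with $\mu=\mu(\theta)$ ranging over the whole simplex.

Fix an integer $k\ge1$ and put $z(v)=\frac14\sin kv$. Instance $\mathcal I_i$ sets $q_i=z(v)$ and all other coordinates of $q$ to zero. The four instances share the upper loss
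$$G(v,\theta)=F(v)+\frac8k\big(\langle g,\mu(\theta)\rangle-z(v)\big).\tag{3}$$
This loss depends on the policy through an ordinary expected return. By Lemma 4, the optimal $\mu$ is unique and Lipschitz in $v$, and the exact objective is $F$. The same lemma gives $\sup|\Phi-F|\le C\sqrt\delta$ for every $\delta$-accurate solver.

### 4.3 Random Training Length

The upper bound allows $v\in\mathbb R^{d_v}$ and any CMDP satisfying the next condition.

**Assumption 1 (Root-$n$ solvers).** There are $D,M>0$ and $\Lambda\ge1$ such that the following hold.

- For each $n\ge1$, an encoded solver $\mathcal A_n$ uses at most $n$ encodings and satisfies $\mathbb E_v\operatorname{dist}(\theta,\mathcal S(v))^2\le D^2/n$ for all $v$.
- Every signal satisfies $\|\nabla_va\|\le A\Lambda/D$ and $\|\nabla^2_va\|\le A\Lambda^2/D$.
- $G$ is bounded. The signals, $G$, and $F$ are $C^2$ in $v$, and $\|\nabla_vG\|,\|\nabla_\theta G\|,\|\nabla_v^2G\|,\|\nabla^2F\|\le M$.

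Here $D$ measures the sensitivity of the solution to the signals, so $\Lambda$ measures its sensitivity to $v$.

> **Algorithm 1 (Random training length).**
> **Require:** integers $n_0\ge D^2$ and $m\ge1$.
> 1. Draw $j$ uniformly from $\{0,\dots,m-1\}$.
> 2. Return the output of $\mathcal A_{4^jn_0}$.

This is again an encoded solver, so the gradient estimator of SA applies to it unchanged.

## 5 Complexity Analysis

### 5.1 Lower Bound on the Gradient Error

**Theorem 1 (Logarithmic gradient error).** Consider any encoded solver with budget $Q$ on $\mathcal C_\Lambda$, and put $L=\log(2+Q/\Lambda^4)$.

(a) On some instance, the inequality
$$\Phi'(v)-F'(v)\le-\frac1C\min\Big\{1,\frac{\Lambda}{\sqrt L}\Big\}$$
holds for at least a fraction $1/60$ of the points $v\in[0,2\pi]$.

(b) If the solver is $\delta$-accurate with $\delta\le1/(2\Lambda^2)$, then some Type II instance satisfies
$$\mathcal E\ge\frac{\Lambda^2}{CL},\qquad \|\nabla_\theta^2G\|\le C\big(1+\sqrt Q/\Lambda^2\big).$$

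Appendix B contains the proof. Part (a) assumes no accuracy at all, so it applies under any definition of an approximate response. Part (b) shows that gradients can diverge while values converge.

**Corollary 1 (Divergence at polynomial budgets).** Fix $\eta\in(0,1/6)$ and let $\Lambda=\lfloor\delta^{-1/2+\eta}\rfloor$. As $\delta\to0$, every $\delta$-accurate solver has $\sup|\Phi-F|=O(\delta^\eta)$ on $\mathcal C_\Lambda$.

- If $Q$ is polynomial in $1/\delta$, some instance has $\mathcal E=\Omega\big(\delta^{-1+2\eta}/\log(1/\delta)\big)$.
- If $Q=\widetilde O(\delta^{-2})$, some instance with $\|\nabla_\theta^2G\|\le1$ has $\mathcal E=\widetilde\Omega(\delta^{-1+6\eta})$.

The SA assumptions do not bound $\nabla^2_\theta G$, and the logarithmic rate on $\mathcal C_\Lambda$ uses this freedom. The last claim of Corollary 1 does not. Remark 1 in Appendix B obtains the logarithmic rate with a loss that is linear in the policy, at the price of more actions.

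### 5.2 Matching Upper Bound

**Theorem 2 (Random training length).** Under Assumption 1, Algorithm 1 uses at most $4^mn_0$ encodings. For every $v$, unit vector $u$, and $T\ge1$,
$$\frac1T\int_0^T\big\langle\nabla\Phi(v+tu)-\nabla F(v+tu),u\big\rangle^2dt\le\frac{CM^2\Lambda^2}{m}.$$

**Corollary 2 (Optimal budget).** For $\epsilon\le1/C$, the infimum $Q^\star$ of the budgets that achieve $\mathcal E\le\epsilon$ throughout $\mathcal C_\Lambda$ satisfies
$$\Lambda^4\exp\!\Big(\frac{\Lambda^2}{C\epsilon}\Big)\le Q^\star\le\Lambda^4\exp\!\Big(\frac{C\Lambda^2}{\epsilon}\Big).$$
A budget of $(\Lambda^4+\Lambda^2/\delta)\exp(C\Lambda^2/\epsilon)$ achieves $\delta$-accuracy as well.

Both statements are proved in Appendix C.

### 5.3 Failure of the End-to-End Guarantee

The upper-level method of SA takes $T_o$ steps $v_{t+1}=v_t-\alpha\Gamma_t$ and returns a uniformly chosen iterate. Here $\Gamma_t$ is their score-function estimator, recalled in Appendix D.3. Their smoothness and second-moment constants are both of order $Q$, so their prescribed parameters are
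$$\alpha=\Theta(\epsilon_oQ^{-2}),\qquad T_o=\Theta(Q^2\epsilon_o^{-2}).\tag{4}$$

**Theorem 3 (Spurious minima for every solver).** Consider any procedure whose output law depends only on $\mathcal M(q)$ and for which $R(q):=\mathbb E\langle g,\mu(\theta)\rangle$ is differentiable. It may know $G$ and need not use encodings. On one of the four instances $\mathcal I_i$, the following hold.

(a) $\Phi$ has a local minimum in $(2l\pi/k,(2l+1)\pi/k)$ for every integer $l$.

(b) If the procedure is an encoded solver with $\mathbb EN^2\le Q^2$ on every $\mathcal M(q)$, then for all $v_0$, $\alpha$, and $T_o$,
$$\mathbb P\Big(\max_{t\le T_o}|v_t-v_0|>4\pi/k\Big)\le C_kT_o\alpha^4Q^6,$$
where $C_k$ depends only on $k$. Under (4), the right side is $O(\epsilon_o^2)$ uniformly in $Q$.

Appendix D contains the proof. Encoded solvers meet the differentiability hypothesis by Lemma 1.

For example, take $F=\sin$, $v_0=0$, and $k=16$. The output lies in $[-\pi/4,\pi/4]$ with probability $1-O(\epsilon_o^2)$, so
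$$\mathbb E|F'(v_{\rm out})|^2\ge\tfrac12-O(\epsilon_o^2).$$
Hence no lower-level algorithm or budget allows $F$ to replace $\Phi$ in the end-to-end theorem of SA.

### 5.4 Proof Sketch of the Exponential Lower Bound

**Step 1: Using Linearity in the Direction.** The solver does not know in which direction $p$ is moving. Its derivative along $u_3$ is therefore the sum of its derivatives along $u_1$ and $u_2$.

**Step 2: Testing a Nonadditive Function.** We construct a Lipschitz function with slopes $0,0,1$ along these three directions at $p$. The solver must get one slope wrong by a constant.

**Step 3: Counting Scales.** A solver with budget $Q$ has a score of size at most $\kappa\sqrt Q$. Features much smaller than $1/(\kappa\sqrt Q)$ therefore contribute little to its derivative. The constant error is shared among $O(L)$ dyadic scales, so the squared errors sum to $\Omega(1/L)$.

**Step 4: Testing All Points at Once.** We place test functions with random signs at every scale and position beside the solution path. They vanish on the path and leave $F$ unchanged. Their squared errors add at every $v$.

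## 6 Conclusion

We determined what it costs to connect the approximate-response objective to the exact bilevel problem. On a regular class satisfying the SA assumptions, mean-square gradient accuracy $\epsilon$ costs $\exp(\Theta(\Lambda^2/\epsilon))$ encodings. A single constraint rules out uniform accuracy, even for an upper loss given by an expected return.

These costs come from using the derivative of $\Phi$ at the current point. On $\mathcal C_\Lambda$, a budget of $O(\Lambda^4\epsilon^{-2})$ gives $|\Phi-F|\le\epsilon$. A difference quotient of $\Phi$ with step $\sqrt\epsilon$ then has squared error $O(\epsilon)$. Perturbing the upper-level variable, as in Ermoliev et al. (1995) and Yang et al. (2026), is thus exponentially more effective here than any change to the encoded solver.

## A Supporting Lemma on Encoded Solvers

The next lemma extends the score identities of SA to arbitrary encoded solvers.

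**Lemma 1 (Derivatives of the output law).** Let the signals depend on a parameter $p$ in an open convex set, with uniformly bounded derivatives up to order three. Fix a direction $u$ with $|\partial_ua|\le\beta A$ and $|\partial_u^2a|\le\beta_2A$. Let the solver have budget $Q$, let $h$ be bounded and measurable, and put
$$S=\sum_{j\le N}s_j,\qquad s_j=\frac{B_j\,\partial_ua_j}{2A+B_ja_j}.$$

(i) The map $p\mapsto\mathbb E_ph(\theta)$ is $C^1$. Moreover, $\partial_u\mathbb E_ph=\mathbb E_p[hS]$, $\mathbb E_pS=0$, and $\mathbb E_pS^2\le\beta^2Q$.

(ii) If $\mathbb E_pN^2\le Q^2$ for all $p$, then $\mathbb E_pS^4\le C\beta^4Q^2$. Also, $\partial_u^2\mathbb E_ph$ exists and is $C'\|h\|_\infty Q^{3/2}$-Lipschitz along $u$, where $C'$ depends only on the signal bounds.

(iii) If $N\le n$ always, then $\partial_u^2\mathbb E_ph=\mathbb E_p[hW]$, where $\mathbb E_pW=0$ and $\|W\|_{L^2}\le C\beta^2n+\beta_2\sqrt n$.

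Parts (i) and (iii) need only two continuous bounded derivatives.

*Proof.* Suppose first that $N\le n$. Relative to the run in which all signals are zero, the trace has density
$$\mathcal L=\prod_{j\le N}\Big(1+\frac{B_ja_j}{2A}\Big).$$
This density and its derivatives are bounded, so we may differentiate under the expectation. Its first three derivatives along $u$, divided by $\mathcal L$, are
$$S,\qquad W=S^2+\partial_uS,\qquad S^3+3S\,\partial_uS+\partial_u^2S.\tag{5}$$

The $s_j$ are martingale differences bounded by $\beta$, so $\mathbb ES^2\le\beta^2\mathbb EN$. The inequality $\mathbb ES^4\le C\,\mathbb E(\sum_js_j^2)^2$ of Burkholder (1973) gives $\mathbb ES^4\le C\beta^4\mathbb EN^2$. Next,
$$\partial_uS=\sum_{j\le N}\frac{B_j\,\partial_u^2a_j}{2A+B_ja_j}-\sum_{j\le N}s_j^2.$$
The first sum has martingale increments bounded by $\beta_2$. This gives the norm bound in (iii), and taking $h=1$ gives $\mathbb EW=0$.

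We also have $|\partial_uS|+|\partial_u^2S|\le C'N$. Hence $\mathbb E|W|\le C'Q$. Under the hypothesis of (ii), the last expression in (5) has absolute mean at most $C'Q^{3/2}$.

For general $N$, stop the solver if it requests more than $n$ encodings and return a fixed parameter. This changes $\mathbb E_ph$ by at most $2\|h\|_\infty Q/n$, uniformly in $p$. The derivative bounds used for (i) and (ii) do not depend on $n$, so both smoothness claims follow from the Arzelà–Ascoli theorem. The stopped scores converge to $S$ almost surely and in $L^2$. This gives the identities, and Fatou's lemma gives the fourth-moment bound. ∎

## B Proof of Theorem 1

### B.1 Justification of the Assumptions

On $\mathcal C_\Lambda$, the reward and its first two $v$-derivatives are bounded by $\kappa$, $\kappa\Lambda$, and $\kappa\Lambda^2=1$. Every policy has $J_c=8$. The upper loss satisfies $|G|\le3$, $|\partial_vG|,|\partial_v^2G|\le2$, and $\|\nabla_\theta G\|\le1$. The dynamics have constant densities.

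The action probabilities are smooth, periodic, and at least $1/16$, so the policy score is bounded and Lipschitz. The Fisher matrix dominates $\sum_a\nabla\pi_\theta(a)\nabla\pi_\theta(a)^\top=I/128$. The advantages are bounded, and hence so is the natural-gradient direction. The compatible-function error is therefore at most an absolute constant.

### B.2 Supporting Lemmas

For $z\in\mathbb T^2$, let $|z|$ denote its distance to $0$.

**Lemma 2 (A nonadditive function).** There is a continuous $f:\mathbb T^2\to\mathbb R$, smooth away from $0$, such that $f_1=f_2=f$ and $f_3=\sin z_1-f$ satisfy
$$|\partial^\alpha f_i(z)|\le C|z|^{1-|\alpha|}\quad(|\alpha|\le7),\qquad f_i(z)=0\ \text{ if }\operatorname{dist}(z,\mathbb Ru_i)\le|z|/C.\tag{6}$$

*Proof.* For $z\ne0$, put
$$\varrho(z)=\frac{1-\cos(z_1-z_2)}{2-\cos z_1-\cos z_2}.$$
The numerator vanishes to second order at $0$, and the denominator is comparable to $|z|^2$. Thus $|\partial^\alpha\varrho|\le C|z|^{-|\alpha|}$.

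We have $\varrho=1$ on $\mathbb Ru_1$ and $\mathbb Ru_2$, and $\varrho=0$ on $\mathbb Ru_3$. By the gradient bound, $\varrho(z)$ is within $1/4$ of its value on $\mathbb Ru_i$ whenever $\operatorname{dist}(z,\mathbb Ru_i)\le|z|/C$.

Choose a smooth $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. Then $f(z)=\chi(\varrho(z))\sin z_1$, with $f(0)=0$, satisfies (6). ∎

The following lemma supplies a single family of test functions that serves every point of a line.

**Lemma 3 (Test functions beside a line).** Fix $i\in\{1,2,3\}$ and an integer $m\ge1$, and let $\ell=\mathbb Ru_i$. There is a finite family of smooth functions $\phi_\nu$, all vanishing within distance $2^{-m}/C$ of $\ell$, such that pointwise
$$\sum_\nu\big(|\phi_\nu|+\|\nabla\phi_\nu\|\big)\le1,\qquad\sum_\nu\|\nabla^2\phi_\nu\|\le C2^m.\tag{7}$$
For every $p\in\ell$, there are coefficients $x_\nu$ with
$$\sum_\nu x_\nu^2\le Cm,\qquad\Big\|f_i(\cdot-p)-\sum_\nu x_\nu\phi_\nu\Big\|_\infty\le C2^{-m}.\tag{8}$$

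*Proof.* The Whitney decomposition (Stein, 1970, Chapter VI, §1) covers $\mathbb T^2\setminus\ell$ by open squares $U$ of side $h_U\le1$, with bounded overlap and
$$h_U/C\le\operatorname{dist}(U,\ell)\le Ch_U.$$
Divide its bump functions by the square root of their sum of squares. This gives $\chi_U\in C_c^\infty(U)$ with $\sum_U\chi_U^2=1$ off $\ell$ and $|\partial^\alpha\chi_U|\le Ch_U^{-|\alpha|}$ for $|\alpha|\le7$.

The functions $\psi_{\mathbf k}(x)=\cos(2\pi\mathbf k\cdot x)+\sin(2\pi\mathbf k\cdot x)$, $\mathbf k\in\mathbb Z^2$, form an orthonormal basis on the unit square. With $\theta_U$ the lower left corner of $U$, define
$$\phi_{U,\mathbf k}(\theta)=\frac{h_U}{C_0(1+|\mathbf k|)^5}\,\chi_U(\theta)\,\psi_{\mathbf k}\Big(\frac{\theta-\theta_U}{h_U}\Big),\qquad h_U\ge2^{-m},\quad|\mathbf k|\le2^m.$$
A derivative of order $j\le2$ is at most $CC_0^{-1}h_U^{1-j}(1+|\mathbf k|)^{j-5}$, which is summable in $\mathbf k$. Bounded overlap gives (7) for a large absolute constant $C_0$.

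Now put $\tilde f=f_i(\cdot-p)$, and call $U$ *active* if $\tilde f\not\equiv0$ on $U$. By (6) and the Whitney property, every point of an active square has distance between $h_U/C$ and $Ch_U$ from $p$. Comparing areas shows that each dyadic range of side lengths contains $O(1)$ active squares.

For active $U$, the function $x\mapsto h_U^{-1}(\chi_U\tilde f)(\theta_U+h_Ux)$ is compactly supported in the open unit square. By (6), its derivatives up to order seven are bounded by $C$. Its coefficients in the basis $\psi_{\mathbf k}$ therefore satisfy $|a_{U,\mathbf k}|\le C(1+|\mathbf k|)^{-7}$.

Set $x_{U,\mathbf k}=C_0(1+|\mathbf k|)^5a_{U,\mathbf k}$ for active $U$, and $x_{U,\mathbf k}=0$ otherwise. Each of the $O(m)$ retained active squares contributes $O(1)$ to $\sum_\nu x_\nu^2$.

Finally, $\sum_\nu x_\nu\phi_\nu$ is obtained from $\tilde f=\sum_U\chi_U(\chi_U\tilde f)$ by dropping small squares and high frequencies. The small squares contribute at most $C2^{-m}$, because $|\tilde f|\le Ch_U$ on $U$. The high frequencies contribute at most $C\sum_{|\mathbf k|>2^m}|\mathbf k|^{-7}\le C2^{-m}$. This proves (8). ∎

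### B.3 Proof of Theorem 1

**Step 1: A pointwise inequality.** The solver's output law depends only on $p$. For a fixed bounded $h$, write $T_u^p(h)=\partial_u\mathbb E_ph(\theta)$. By Lemma 1(i), this is linear in $u$ and in $h$, and
$$|T_{u_i}^p(h)|\le\kappa\sqrt Q\,\|h\|_\infty.\tag{9}$$

Let $n_1=n_3=u_2$ and $n_2=u_1$. For each $i$, the map $(t,y)\mapsto tu_i+yn_i$ is a measure-preserving bijection of $\mathbb T^2$. Translate the family of Lemma 3 to $\phi_\nu^{i,y}=\phi_\nu(\cdot-yn_i)$. For $p=tu_i+yn_i$, define
$$\Sigma_i(p)=\Big(\sum_\nu T_{u_i}^p(\phi_\nu^{i,y})^2\Big)^{1/2}.$$

Let $K(p)=T_{u_3}^p(\sin(\theta_1-p_1))$, where the test function is held fixed during differentiation. Since $u_3=u_1+u_2$, Lemma 2 gives
$$K(p)=\sum_{i=1}^3T_{u_i}^p\big(f_i(\cdot-p)\big).$$
By (8), (9), and Cauchy–Schwarz, the right side is at most $C\sqrt m\sum_i\Sigma_i(p)+C\kappa\sqrt Q\,2^{-m}$. Choose the least $m\ge1$ that makes the last term at most $1/4$. Then $2^m\le C(1+\sqrt Q/\Lambda^2)$, $m\le CL$, and
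$$K(p)\le\frac14+C\sqrt m\sum_{i=1}^3\Sigma_i(p)\qquad\text{for all }p.\tag{10}$$

**Step 2: Random instances.** For each $i$, draw $y$ uniformly and draw independent uniform signs $\xi_\nu$. Take
$$p(v)=yn_i+\Lambda vu_i,\qquad g=\sum_\nu\xi_\nu\phi_\nu^{i,y}.$$
By (7), this is a Type II instance with the Hessian bound claimed in (b). Its gradient error is
$$\Phi'(v)-F'(v)=\Lambda Z,\qquad Z=\sum_\nu\xi_\nu T_{u_i}^{p(v)}(\phi_\nu^{i,y}).$$

Let $v$ be uniform on $[0,2\pi]$. Since $\Lambda$ is an integer, $p=p(v)$ is uniform on $\mathbb T^2$. Given $p$, the variable $Z$ is symmetric, with second moment $\Sigma_i(p)^2$ and fourth moment at most $3\Sigma_i(p)^4$. The Paley–Zygmund inequality applied to $Z^2$ gives
$$\mathbb P\big(Z\le-\Sigma_i(p)/2\mid p\big)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.\tag{11}$$

**Step 3: Part (a).** Define
$$X(p)=T^p_{u_3}(\sin\theta_1)-\cos p_1,\qquad Y(p)=T^p_{u_3}(\cos\theta_1)+\sin p_1.$$
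These are the gradient errors of the Type I instances with direction $u_3$ and $g=\sin\theta_1$ or $\cos\theta_1$. Expanding the sine gives $K=1+X\cos p_1-Y\sin p_1$.

If $K(p)<1/2$, then $|X(p)|\ge1/4$ or $|Y(p)|\ge1/4$. If $K(p)\ge1/2$, then (10) gives $\Sigma_i(p)\ge1/(C\sqrt m)$ for some $i$. One of these five alternatives therefore holds on at least a fifth of $\mathbb T^2$.

Suppose it concerns $X$ or $Y$. By Fubini's theorem, it holds on at least a fifth of some line in direction $u_3$. For a suitable sign of $g$, the error is then at most $-1/4$ on at least a tenth of $[0,2\pi]$.

Suppose instead that it concerns $\Sigma_i$. By (11), the error is at most $-\Lambda/(C\sqrt m)$ with probability at least $3/160>1/60$ over $(y,\xi,v)$. Fixing the best $(y,\xi)$ proves (a).

**Step 4: Part (b).** The function $p\mapsto\mathbb E_p\sin(\theta_1-p_1)$ is $C^1$ on $\mathbb T^2$. Its derivative along $u_3$ is $K(p)-\mathbb E_p\cos(\theta_1-p_1)$, which therefore has mean zero.

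By (1) and accuracy, $\mathbb E_p\cos(\theta_1-p_1)\ge1-\delta/\kappa\ge1/2$. Thus $K$ has mean at least $1/2$. Averaging (10) and applying Jensen's inequality shows that some $\Sigma_i^2$ has mean at least $1/(Cm)$. The corresponding random instance has $\mathbb E[\mathcal E]\ge\Lambda^2/(Cm)$, and one realization proves (b). ∎

*Proof of Corollary 1.* Equation (1) and the bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ give
$$|\Phi-F|\le\mathbb E|\theta-p|\le C\Lambda\sqrt\delta=O(\delta^\eta).$$
The first lower bound is Theorem 1(b). For the second, divide $g$ by $C(1+\sqrt Q/\Lambda^2)=\widetilde O(\delta^{-2\eta})$. This divides $\mathcal E$ by the square of that factor. ∎

**Remark 1 (Linear upper losses).** Let the actions form a product grid in $\mathbb T^2$, with rewards $\frac\kappa8\sum_i\cos(a_i-p_i)$, and allow all policies. Take $G=F(v)+\mathbb E_{a\sim\pi}g(a)$. Choose the mesh below both $1/2$ and the distance $2^{-m}/C$ in Lemma 3. Then $g$ vanishes at every optimal action, so the exact objective is $F$.

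For $\delta\le\kappa/4$, accuracy gives $\mathbb E\cos(a_1-p_1)\ge1/2$. Steps 1, 2, and 4 now apply with $\theta$ replaced by an action drawn from the returned policy. Thus $\mathcal E\ge\Lambda^2/(CL)$ also holds for a linear upper loss with $O(Q)$ actions. We do not claim uniform Fisher constants for this variant.

## C Proof of Theorem 2

**Step 1: Bounds at one training length.** Restrict all functions to the line $t\mapsto v+tu$. Let $\Phi_j$ be the objective induced by $\mathcal A_n$ with $n=4^jn_0$. Put $e_j=\Phi_j-F$ and $\rho_j=D/\sqrt n\le2^{-j}$.

Since $|G(v,\theta)-F(v)|\le M\operatorname{dist}(\theta,\mathcal S(v))$, we have
$$|e_j|\le\|G-F\|_{L^2}\le M\rho_j.$$
Differentiate the product of $G$ and the density in Lemma 1 twice. Using $\mathbb EW=0$, we obtain
$$e_j''=\mathbb E\big[\partial_u^2G+2(\partial_uG)S+(G-F)W\big]-F''.$$
With $\beta=\Lambda/D$ and $\beta_2=\Lambda^2/D$, Lemma 1 gives $\|S\|_{L^2}\le\Lambda/\rho_j$ and $\|W\|_{L^2}\le C\Lambda^2/\rho_j^2$. Hence $|e_j''|\le CM\Lambda^2/\rho_j$. Landau's inequality $\|e'\|_\infty^2\le4\|e\|_\infty\|e''\|_\infty$ on $\mathbb R$ then gives $|e_j'|\le CM\Lambda$.

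**Step 2: Near orthogonality across lengths.** For $i\le j$, integration by parts gives
$$\Big|\frac1T\int_0^Te_i'e_j'\Big|\le\big(2\|e_i'\|_\infty+\|e_i''\|_\infty\big)\|e_j\|_\infty\le CM^2\Lambda^2\,2^{i-j}.$$
Algorithm 1 has $\Phi-F=\frac1m\sum_je_j$. Expanding the square of its derivative and summing the geometric series gives the bound $CM^2\Lambda^2/m$. ∎

*Proof of Corollary 2.* Theorem 1(a) gives an instance with $\mathcal E\ge C^{-1}\min\{1,\Lambda^2/L\}$. For small $\epsilon$, this forces $L\ge\Lambda^2/(C\epsilon)$, which proves the lower bound.

For the upper bound, let $n\ge4$. For $l=1,2$, encode each of $\kappa\cos p_l$ and $\kappa\sin p_l$ exactly $\lfloor n/4\rfloor$ times. Averaging the values $2B$ gives $\hat x_l\in\mathbb C$ with $\mathbb E|\hat x_l-\kappa e^{\mathrm ip_l}|^2\le C/n$. Return $\theta_l=\arg\hat x_l$, chosen arbitrarily if $\hat x_l=0$. Since
$$|e^{\mathrm i\theta_l}-e^{\mathrm ip_l}|\le2|\hat x_l-\kappa e^{\mathrm ip_l}|/\kappa,$$
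the expected squared distance to $\mathcal S(v)$ is at most $C\Lambda^4/n$. For $n<4$, any output satisfies this bound.

Assumption 1 thus holds with $D=C\Lambda^2$, $M=2$, and $C\Lambda$ in place of $\Lambda$. Take $n_0=\lceil D^2\rceil$ and $m=\lceil C\Lambda^2/\epsilon\rceil$. By (1), the expected reward gap is at most $\kappa D^2/n_0$, so requiring also $n_0\ge C\Lambda^2/\delta$ gives $\delta$-accuracy. ∎

## D Proof of Theorem 3

### D.1 Justification of the Assumptions

Number the arms $1,\dots,9$. For $\theta\in\mathbb R^8$, put
$$\mu_l(\theta)=\cos^2\theta_l\prod_{j<l}\sin^2\theta_j\quad(l\le8),\qquad\mu_9(\theta)=\prod_{j\le8}\sin^2\theta_j.$$
This map is onto the simplex.

For each arm $l$, create two actions with signals $\pm(r_l,c_l)$ and probabilities $(1\pm\mu_l/2)/36$. Add 32 actions with zero signals and probabilities $(1\pm\frac12\sin\theta_l)/64$ and $(1\pm\frac12\cos\theta_l)/64$. With discount factor $35/36$, the returns are $\langle r,\mu(\theta)\rangle$ and $\langle c,\mu(\theta)\rangle$.

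All signals are bounded by $A=3$, and their derivatives are bounded in terms of $k$. On $\mathcal I_i$, arm $(i,-1)$ has constraint value at least $3/4$, which gives Slater's condition. The 32 added actions make the Fisher matrix at least $2I/128^2$. The remaining conditions follow as in Appendix B.1.

### D.2 Supporting Lemma

**Lemma 4 (Unique and stable solution).** On $\mathcal I_i$, put $\zeta=\sigma_iz(v)$ and $b^\star=\operatorname{sign}\zeta$, with $b^\star=1$ if $\zeta=0$. The unique optimal distribution $\mu^\star$ has mass $|\zeta|$ on $(i,b^\star)$ and the rest on arm $0$. It satisfies $\langle g,\mu^\star\rangle=z(v)$. If $\mu$ has reward gap and constraint violation at most $\delta\le1$, then $\|\mu-\mu^\star\|_1\le C\sqrt\delta$.

*Proof.* We have $|\zeta|\le1/4$, $c(0)=\zeta$, and $c(j,b)=\zeta-b(1+\zeta w_{ij})$. Put $\lambda=2-b^\star\in\{1,3\}$. Direct substitution gives
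$$\langle c,\mu^\star\rangle=0,\qquad\langle r,\mu^\star\rangle=\lambda\zeta,\qquad\langle g,\mu^\star\rangle=z(v).$$

The vector $\lambda\zeta\mathbf 1-r-\lambda c$ takes the following values:

- $0$ on arm $0$;
- $\lambda|\zeta|w_{ij}$ on $(j,b^\star)$;
- $2-\lambda|\zeta|w_{ij}\ge1/2$ on $(j,-b^\star)$.

Suppose that $\langle r,\mu\rangle\ge\lambda\zeta-\delta$ and $\langle c,\mu\rangle\ge-\delta$. Let $X$ be the mass on the arms $(j,b^\star)$ with $j\ne i$, and let $Y$ be the mass on all arms $(j,-b^\star)$. Then
$$0\le|\zeta|X+Y/2\le\delta-\lambda\langle c,\mu\rangle\le4\delta.$$
In particular, $Y\le8\delta$ and $|\langle c,\mu\rangle|\le\delta$. Also,
$$b^\star\langle c,\mu\rangle=|\zeta|-\mu(i,b^\star)-X'+Y'\tag{12}$$
for some $X'\in[X/2,3X/2]$ and $Y'\in[0,3Y/2]$. Hence $X\le2|\zeta|+26\delta$, and multiplying by $X\le1$ gives $X^2\le34\delta$.

Equation (12) now gives $|\mu(i,b^\star)-|\zeta||\le C\sqrt\delta$, which proves the stability bound. Taking $\delta=0$ proves optimality and uniqueness. ∎

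Applying the lemma to $\mathbb E\mu(\theta)$ gives the bound $|\Phi-F|\le C\sqrt\delta$ stated in Section 4.2.

### D.3 Proof of Theorem 3

**Step 1: Part (a).** By (2), the problem $\mathcal M(t,t,t,t)$ does not depend on $t$. Hence $\sum_i\partial_iR(0)=0$, and some $i$ has $\partial_iR(0)\le0$. On this instance, (3) gives
$$\Phi'(v)=F'(v)+2\cos(kv)\big(\partial_iR(0)-1\big)\qquad\text{whenever }\sin kv=0.$$
Thus $\Phi'\le-1$ at even multiples of $\pi/k$, and $\Phi'\ge1$ at odd multiples. The minimum of $\Phi$ over $[2l\pi/k,(2l+1)\pi/k]$ is therefore attained in the interior.

**Step 2: Two barriers.** Let $v_-$ be the largest even multiple of $\pi/k$ not exceeding $v_0-\pi/k$. Let $v_+$ be the smallest odd multiple not below $v_0+\pi/k$.

By Lemma 1(ii), $\Phi''$ is $C_kQ^{3/2}$-Lipschitz. On at least one side of $v_-$ we have $\Phi''(v_-)(v-v_-)\le0$, and on that side
$$\Phi'(v)\le-1+C_kQ^{3/2}(v-v_-)^2.$$
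The symmetric statement holds at $v_+$. Take $\tau=Q^{-3/4}/C_k\le\pi/k$, with $C_k$ large enough. We obtain points $v_L\le v_0\le v_R$ such that
$$\Phi'\le-\tfrac12\ \text{ on }[v_L-\tau,v_L],\qquad\Phi'\ge\tfrac12\ \text{ on }[v_R,v_R+\tau].\tag{13}$$
Both intervals lie within distance $4\pi/k$ of $v_0$.

**Step 3: Moments of the estimator.** The estimator of SA is $\Gamma=\partial_vG(v,\theta)+\widehat\Delta\,S$. To define $\widehat\Delta$, let $d=\theta-\theta_0$ for a fixed $\theta_0$. Then $\widehat\Delta$ averages $\max\{1,\lceil\|d\|^2\rceil\}$ conditionally independent copies of $\langle\nabla_\theta G(v,\theta_0+Ud),d\rangle$, with $U$ uniform on $[0,1]$.

Each copy is bounded by $C\|d\|$. Its conditional mean is the bounded quantity $G(v,\theta)-G(v,\theta_0)$. Hoeffding's inequality therefore bounds the conditional fourth moment of $\widehat\Delta$ by $C$. Lemma 1 now gives
$$\mathbb E\Gamma=\Phi'(v),\qquad\mathbb E\Gamma^2\le C_kQ,\qquad\mathbb E\Gamma^4\le C_kQ^2.\tag{14}$$

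**Step 4: Escape probability.** Let $V(v)=\operatorname{dist}(v,[v_L,v_R])^4$, and suppose that $x=\operatorname{dist}(v_t,[v_L,v_R])\le\tau$. By (13), $V'(v_t)\Phi'(v_t)\ge2x^3$. Taylor's theorem and (14) give
$$
\begin{aligned}
\mathbb E[V(v_{t+1})\mid v_t]-V(v_t)
&\le-2\alpha x^3+6\alpha^2\,\mathbb E\big[\Gamma_t^2(x+\alpha|\Gamma_t|)^2\mid v_t\big]\\
&\le-2\alpha x^3+C_k\alpha^2Qx^2+C_k\alpha^4Q^2\\
&\le C_k\alpha^4Q^3 .
\end{aligned}
$$
The last step maximizes over $x\ge0$.

Stop the iteration when it first leaves $[v_L-\tau,v_R+\tau]$. We have $V(v_0)=0$, and $V\ge\tau^4$ at an exit. Hence
$$\mathbb P(\text{exit by time }T_o)\le\tau^{-4}C_kT_o\alpha^4Q^3\le C_kT_o\alpha^4Q^6.$$
This proves (b). ∎
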